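# A Short Proof of the Recovery Limit of Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) reconstructs a sparse signal by selecting its support one index at a time. Wang and Shim proved that it recovers every $K$-sparse signal when the isometry constant obeys $\delta_{K+1}<1/(\sqrt K+1)$. We give a short, self-contained proof in which one chain of inequalities excludes both a wrong and a repeated selection. The chain consists of the triangle inequality, the Cauchy–Schwarz inequality in the plane, and one application of the restricted isometry property. With no further work, it gives Mo's optimal condition $\delta_{K+1}<1/\sqrt{K+1}$.**

***Index Terms*—Compressed sensing, exact recovery, orthogonal matching pursuit (OMP), restricted isometry property (RIP).**

## I. Introduction

### A. Orthogonal Matching Pursuit

A basic task in compressed sensing is to determine a $K$-sparse vector $\mathbf x\in\mathbb R^n$, that is, one with at most $K$ nonzero entries, from

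$$\mathbf y=\mathbf{\Phi x}, \tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ has columns $\varphi_1,\dots,\varphi_n$. The OMP algorithm [1], [2], given in Table I, alternates between selecting the column best correlated with the residual and fitting $\mathbf y$ with all columns selected so far. Ties may be broken arbitrarily.

**TABLE I: OMP Algorithm**

| Step | Operation |
|---|---|
| Input | $\mathbf y$, $\mathbf\Phi$, and $K\ge1$ |
| Initialize | $T^0=\emptyset$, $\hat{\mathbf x}^0=\mathbf 0$, $\mathbf r^0=\mathbf y$ |
| For $k=1,\dots,K$ | choose $t^k$ to maximize $\lvert\langle\varphi_j,\mathbf r^{k-1}\rangle\rvert$ over $j$ |
| | set $T^k=T^{k-1}\cup\{t^k\}$ |
| | choose $\hat{\mathbf x}^k$ to minimize $\lVert\mathbf y-\mathbf{\Phi u}\rVert_2$ over $\mathbf u$ supported in $T^k$ |
| | set $\mathbf r^k=\mathbf y-\mathbf\Phi\hat{\mathbf x}^k$ |
| Output | $\hat{\mathbf x}^K$ |

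Guarantees for OMP are often stated through the *restricted isometry property* (RIP) [3]. The isometry constant $\delta_s$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf{\Phi u}\|_2^2\le(1+\delta)\|\mathbf u\|_2^2 \tag{2}$$

for all $s$-sparse $\mathbf u$. Davenport and Wakin [4] proved exact recovery under $\delta_{K+1}<1/(3\sqrt K)$. The main theorem of Wang and Shim [5], also obtained by Maleh [6] and by Mo and Shen [7], relaxes this to

$$\delta_{K+1}<\frac1{\sqrt K+1}. \tag{3}$$

Chang and Wu [8] improved the bound for matrices with unit-norm columns, and Mo [9] then found the optimal one.

The contribution of this paper is a simpler proof. We state the theorem in Mo's form, which contains the theorem of [5] because $\sqrt{K+1}<\sqrt K+1$.

*Theorem 1 (**Recovery bound of OMP**):* Suppose that

$$\delta_{K+1}<\frac1{\sqrt{K+1}}, \tag{4}$$

as is the case under (3). Then, for every $K$-sparse $\mathbf x$, the OMP algorithm applied to $\mathbf y=\mathbf{\Phi x}$ outputs $\hat{\mathbf x}^K=\mathbf x$.

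### B. The Sharpness of the Bound

It is known that equality cannot be allowed in (4) [9], [10]. An example can be read off from the equality cases of our proof.

*Example 1 (Failure at $\delta_{K+1}=1/\sqrt{K+1}$):* Put $\delta=1/\sqrt{K+1}$, and in $\mathbb R^{K+1}$ let

$$\mathbf x=(1,\dots,1,0)',\qquad \mathbf h=\frac K{K+1}(1,\dots,1,1)'.$$

Since $\|\mathbf x-\mathbf h\|_2^2=K/(K+1)=\delta^2\|\mathbf x\|_2^2$, there is a Householder reflection $\mathbf H$ with $\delta\mathbf{Hx}=\mathbf x-\mathbf h$. Let $\mathbf\Phi=(\mathbf I-\delta\mathbf H)^{1/2}$. The eigenvalues of $\mathbf\Phi'\mathbf\Phi$ are $1\pm\delta$, so $\delta_{K+1}=\delta$. Moreover $\mathbf\Phi'\mathbf y=\mathbf h$, so all columns tie in the first iteration. If OMP takes the index $K+1$, the remaining $K-1$ iterations cannot collect the support of $\mathbf x$.

## II. Proof of Theorem 1

### A. Notations

We write $T=\{i:x_i\ne0\}$ and $\delta=\delta_{K+1}$. A prime denotes transposition. For an index set $S$, the vector $\mathbf u_S$ and the matrix $\mathbf\Phi_S$ keep only the entries and the columns indexed by $S$.

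### B. Proof of Theorem 1

We begin with a standard restatement of the definition (2); see, e.g., [11, Ch. 6].

*Lemma 2 (Operator form of the RIP):* If $\mathbf z$ is supported in $S$ and $|S|\le K+1$, then

$$\|(\mathbf z-\mathbf\Phi'\mathbf{\Phi z})_S\|_2\le\delta\|\mathbf z\|_2.$$

*Proof:* The vector on the left is $(\mathbf I-\mathbf\Phi_S'\mathbf\Phi_S)\mathbf z_S$. This matrix is symmetric, and by (2) its eigenvalues lie in $[-\delta,\delta]$. ■

The next lemma covers every iteration, including the first.

*Lemma 3 (Selection of a new correct index):* Under (4), if $k<K$ and $T^k\subsetneq T$, then $t^{k+1}\in T\setminus T^k$.

*Proof:* The vector $\mathbf z=\mathbf x-\hat{\mathbf x}^k$ is supported in $T$, and it is nonzero because it agrees with $\mathbf x$ on $T\setminus T^k$. The index $t=t^{k+1}$ marks an entry of largest magnitude of

$$\mathbf h=\mathbf\Phi'\mathbf r^k=\mathbf\Phi'\mathbf{\Phi z}.$$

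Let $S=T\cup\{t\}$, and suppose that $t\notin T\setminus T^k$. Either $t\notin T$, so that $z_t=0$, or $t\in T^k$, so that $S=T$ and $h_t=0$ by the normal equations of least squares. In both cases

$$\|(\mathbf z-\mathbf h)_T\|_2^2+|h_t|^2=\|(\mathbf z-\mathbf h)_S\|_2^2. \tag{5}$$

Therefore

$$\begin{aligned}
\|\mathbf z\|_2&\le\|(\mathbf z-\mathbf h)_T\|_2+\sqrt K\,|h_t| &\qquad&(6)\\
&\le\sqrt{K+1}\,\|(\mathbf z-\mathbf h)_S\|_2 &&(7)\\
&\le\sqrt{K+1}\,\delta\,\|\mathbf z\|_2, &&(8)
\end{aligned}$$

where (6) is the triangle inequality with $\|\mathbf h_T\|_2\le\sqrt K|h_t|$, (7) is the Cauchy–Schwarz inequality in $\mathbb R^2$ with (5), and (8) is Lemma 2. Since $\mathbf z\ne\mathbf 0$, this contradicts (4). ■

*Proof of Theorem 1:* Starting from $T^0=\emptyset$, Lemma 3 adds a new element of $T$ in each iteration until $T^{|T|}=T$. Hence $T\subseteq T^K$, and $\mathbf x$ is a candidate with zero error in the last least squares problem. It follows that $\mathbf\Phi(\mathbf x-\hat{\mathbf x}^K)=\mathbf 0$. The vector $\mathbf x-\hat{\mathbf x}^K$ is supported in $T^K$, so it is $K$-sparse, and (2) with $\delta<1$ forces it to vanish. ■

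## III. Discussions

This section compares the argument with earlier proofs and identifies the ideas taken from them. We keep the notation $\mathbf z$ and $\mathbf h$ of Lemma 3.

### A. Revisiting the Earlier Proofs

The simplest earlier proofs of (3) that we know are those of [5]–[7]. Each derives two separate consequences of the RIP,

$$\|\mathbf h_T\|_\infty\ge\frac{1-\delta}{\sqrt K}\|\mathbf z\|_2
\qquad\text{and}\qquad
|h_j|\le\delta\|\mathbf z\|_2\quad(j\notin T), \tag{9}$$

and compares them. The second rests on a cited near-orthogonality lemma for disjoint supports. Repeated selections must then be excluded in a further step, as in [5, Lemma 7].

Lemma 3 replaces both estimates by one bound on the error vector $\mathbf z-\mathbf h$, and it treats a repeated selection in the same chain. This economy is also what improves the constant. The estimates (9) allow the full error $\delta\|\mathbf z\|_2$ on $T$ and again at $j$. By (5), these two errors are orthogonal parts of one vector of norm at most $\delta\|\mathbf z\|_2$. Bounding the two terms of (6) separately gives $1+\sqrt K$, and bounding them together gives $\sqrt{1+K}$.

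The improvements of (3) in [8] and [9] use additional tools. The proof in [8] needs a lemma on the angle between compressed vectors. The proof in [9] introduces $\tau=\pm(\sqrt{K+1}-1)/\sqrt K$ and verifies the identity

$$\|\mathbf\Phi(\mathbf z+\tau\mathbf e_j)\|_2^2-\|\mathbf\Phi(\tau^2\mathbf z-\tau\mathbf e_j)\|_2^2
=(1-\tau^4)\left(\|\mathbf{\Phi z}\|_2^2\pm\sqrt K\,h_j\right),$$

where $\mathbf e_j$ is the $j$-th coordinate vector. It then applies the RIP to both test vectors, simplifies the result in $\tau$, and combines it with $\|\mathbf{\Phi z}\|_2^2\le\sqrt K\|\mathbf z\|_2\|\mathbf h_T\|_\infty$ for each choice of sign. The chain (6)–(8) reaches the same constant without a parameter, test vectors, or a choice of sign.

The ingredients of our proof have precedents. The observation that the residual remains a measurement of a vector supported in $T$ is used by Tropp [2] and in [5], [6]. Davenport and Wakin [4] regard the correlation vector as an approximation of the signal, although they bound the error one entry at a time. The closest idea comes from the analysis of hard thresholding, where missed entries are bounded by wrongly selected ones and the errors on the two disjoint sets are then combined; see Foucart [12] and Zhao and Luo [13, Lemma 2.1]. Steps (6) and (7) are an unbalanced form of that comparison, with one selected entry against $K$ others. We are not aware of an earlier proof of Theorem 1 along these lines.

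### B. The Selection Margin

The same chain measures how far the best correct column leads the incorrect ones.

*Proposition 4 (Selection margin):* Suppose that $T^k\subsetneq T$, and let $s=|T\setminus T^k|$. For every $j\notin T$,

$$\|\mathbf h_T\|_\infty-|h_j|\ge\frac{1-\sqrt{s+1}\,\delta}{\sqrt s}\,\|\mathbf z\|_2. \tag{10}$$

*Proof:* Denote the left side by $g$. Since $\mathbf h$ vanishes on $T^k$, we have $\|\mathbf h_T\|_2\le\sqrt s\,(|h_j|+g)$. Arguing as in (6)–(8) with $S=T\cup\{j\}$ gives

$$\|\mathbf z\|_2\le\|(\mathbf z-\mathbf h)_T\|_2+\sqrt s\,|h_j|+\sqrt s\,g\le\sqrt{s+1}\,\delta\|\mathbf z\|_2+\sqrt s\,g,$$

which is (10). ■

Take $K=|T|$ and note that $\|\mathbf z\|_2\ge\|\mathbf x_{T\setminus T^k}\|_2$. Under (4), inequality (10) then yields the margin of Wen *et al.* [14, Lemma 1], which is the central estimate in their analysis of OMP with noise.

## IV. Conclusion

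We have proved from the definition of the RIP that OMP recovers every $K$-sparse signal in $K$ iterations when $\delta_{K+1}<1/\sqrt{K+1}$, and in particular under the condition of Wang and Shim. A wrong or repeated selection would put the correlation vector at distance at least $\|\mathbf z\|_2/\sqrt{K+1}$ from the current error $\mathbf z$ on a set of at most $K+1$ coordinates. The RIP limits that distance to $\delta_{K+1}\|\mathbf z\|_2$, so no such selection occurs before the support is found.
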